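# Approximate DBSCAN with Exact Density Thresholds at Small Approximation Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate DBSCAN relaxes the radius by a factor $c$ but keeps the density threshold *minPts* exact. In high dimensions, the known bound based on locality-sensitive hashing (LSH) becomes quadratic as *minPts* grows, and it assumes that neighborhoods are not much larger than *minPts*. We give two randomized algorithms that need no density assumption. Both relax the radius in the core point test and in reachability.

The first works for every *minPts*. Given an LSH family whose collision probabilities differ by a constant $\gamma$, it uses fast matrix multiplication to run in time $\tilde O(d\,n^{2-\Omega(\sqrt\gamma/\log(2/\gamma))})$. In Euclidean space one can take $\gamma=\Omega(c-1)$ for $c\le 2$. For $c$ close enough to 1, the exponent is therefore below the LSH exponent for constant *minPts*.

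The second is a reduction to batch near neighbor search. It is correct for every *minPts*, and its running time is bounded on average over *minPts* in any dyadic range. In Euclidean space this average is $d\,n^{1+\max\{1/2,\,1/(2c^2-1)\}+o(1)}$. For reductions that work in all metric spaces with $c<2$, we show that both the averaging and the exponent $3/2$ are necessary.

## 1 INTRODUCTION

DBSCAN [11] calls a point a *core point* if at least *minPts* points lie within distance $\varepsilon$ of it. It forms clusters by linking nearby core points. For $n$ points in $\mathbb R^d$, comparing all pairs takes time $O(dn^2)$.

Okkels, Aumüller, Thomsen and Zimek [18] used LSH to solve a $c$-approximate version in expected time

$$\tilde O\big(d\cdot \mathit{minPts}^{\,1-\rho}\, n^{1+\rho}\big), \tag{1.1}$$

where $\rho$ is the LSH exponent, about $1/c^2$ in Euclidean space. The bound assumes that neighborhoods of radius $c\varepsilon$ contain $O(\mathit{minPts})$ points. It is quadratic for $\mathit{minPts}=\Theta(n)$, because a core point is certified by listing its neighbors. Sampling does not directly remove this cost, since a small sample cannot distinguish $\mathit{minPts}-1$ neighbors from $\mathit{minPts}$ neighbors.

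The experiments in [18] show that clustering quality generally falls as $c$ grows. We therefore ask what an exact threshold costs when $c$ is small. Throughout, $c>1$ is a constant, and approximation is meant in the sense of Definition 3.2.

**Theorem 1.1 (Euclidean case of Theorem 4.4).** *Let $c=1+\eta$ with $0<\eta\le1$. For every dataset and every minPts, a $c$-approximate DBSCAN\* clustering can be computed with high probability in time*

$$\tilde O\big(d\,n^{2-\Omega(\sqrt\eta/\log(2/\eta))}\big).$$

For comparison, (1.1) saves $O(\eta)$ in the exponent for constant *minPts* and nothing for linear *minPts*.

**Theorem 1.2 (Informal version of Theorem 4.6).** *Suppose batch $c$-approximate near neighbor search takes time $N^{1+\rho}$ on $N$ points. There is a clustering algorithm that is correct with high probability for every minPts. On every dataset, its expected running time, averaged over minPts in any range $[2^i,2^{i+1})$, is $n^{1+\max\{\rho,1/2\}+o(1)}$.*

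For $1<c\le\sqrt2$, this removes the factor $\mathit{minPts}^{1-\rho}$ from (1.1), up to $n^{o(1)}$, for almost every value of *minPts*. For example, take $c=1.2$. Bound (1.1) is about $dn^{1.69}$ for constant *minPts* and $dn^2$ for linear *minPts*. With data-dependent hashing, Theorem 1.2 gives an average of $O(dn^{1.54})$ in both ranges.

**Contributions.** For Theorem 1.1 we construct a low-degree polynomial in the hash collisions of a pair. With high probability it is almost 1 on close pairs, almost 0 on distant pairs, and in $[0,1]$ on the remaining pairs. Its sums can therefore be rounded to valid counts.

For Theorem 1.2 we reveal *minPts* to a sampling procedure a few bits at a time. Few points then stay undecided, however the near neighbor routine uses its freedom to approximate. Section 5 shows that this reduction is optimal for general metrics when $c<2$ and $\mathit{minPts}=\Theta(n)$. Both algorithms extend to the HDBSCAN\* hierarchy.

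We do not obtain the exponent $1+1/c^2$ for all $c$ and all *minPts* together. The constant in Theorem 1.1 is small, so that theorem overtakes the LSH exponent only for $c$ very close to 1. The results are theoretical, and we report no experiments.

## 2 RELATED WORK

**Approximate DBSCAN.** Gan and Tao introduced approximate DBSCAN and the sandwich guarantee [13]. They later relaxed both the core point test and reachability [14], which is the notion we use. Their running times are exponential in $d$. The sampling method of Jiang et al. [16] needs assumptions on the clusters. The closest work to ours is [18], which builds on the range reporting structure of Ahle et al. [1].

**Range counting.** Kalavas and Psarros [17] study exact counts with an approximate radius in high dimensions. Their preprocessing takes time $n^{\mathrm{poly}(1/\eta)}$, and their queries are sublinear when few points lie between the two radii. Björklund and Kaski [6] count pairs of short Boolean vectors by inner product.

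**The polynomial method.** Alman and Williams [3] compute threshold functions exactly by probabilistic polynomials and evaluate them by matrix multiplication. Applied to hash collisions, their polynomial would save $\Omega(\eta/\log(2/\eta))$ in the exponent for counting.

For finding a close pair, Valiant [19] saves $\Omega(\sqrt\eta)$, and Alman, Chan and Williams [2] save $\Omega(\eta^{1/3}/\log(2/\eta))$. These two methods amplify close pairs to large and unequal values, so their sums are not counts. We use the recursion of [3], and we take from [2] the idea of confining the input to a short interval before applying a real polynomial. We confine it from both sides and apply a bounded approximation of the step function. Such approximations are classical; see [10].

**Sampling.** Aronov and Har-Peled [5] estimate counts from emptiness queries on random samples. Spending further samples only on undecided items is the successive elimination method [12]. We combine these ideas and handle routines whose answers may depend on the whole batch. Our merging step is a Borůvka-style use of near neighbor search, as in work on spanning trees [2, 15].

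## 3 PRELIMINARIES

### 3.1 Definitions

Let $S$ be a set of $n$ points in a metric space, and write $m=\mathit{minPts}$. Let $N_r(q)$ be the set of points of $S$ within distance $r$ of $q$, and let $CP_r=\{q\in S:|N_r(q)|\ge m\}$. The DBSCAN\* clusters at radius $r$ are the connected components of $CP_r$ when pairs within distance $r$ are joined [7].

**Definition 3.1 ([18]).** A *$c$-approximate core point set* is a set $CP$ with $CP_\varepsilon\subseteq CP\subseteq CP_{c\varepsilon}$.

**Definition 3.2.** A *$c$-approximate DBSCAN\* clustering* is a partition of a $c$-approximate core point set $CP$ such that:

1. any two points of $CP$ within distance $\varepsilon$ lie in the same part;
2. each part is connected by steps of length at most $c\varepsilon$ inside the part.

The sandwich guarantee follows directly. Every exact cluster at radius $\varepsilon$ lies in one part, and every part lies in one exact cluster at radius $c\varepsilon$.

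In [18], reachability is kept exact. That version is unlikely to be subquadratic on arbitrary data, for any $c$. Given $A,B\subseteq\{0,1\}^D$, append the coordinate $0$ to the points of $A$ and $\sqrt D$ to those of $B$, and put $\varepsilon^2=D+t$. For $m\le\min\{|A|,|B|\}$ all points are core points. There is a single cluster exactly when some pair in $A\times B$ has Hamming distance at most $t$. Deciding this takes time $n^{2-o(1)}$ for $D=\omega(\log n)$, unless the Strong Exponential Time Hypothesis fails [3].

"With high probability" means with probability $1-n^{-C}$ for any chosen constant $C$. The notation $\tilde O$ hides polylogarithmic factors in $n$.

### 3.2 Batch near neighbor search

For $A,B\subseteq S$, a call $\mathrm{NN}(A,B)$ returns for each $q\in A$ either a point of $B\cap N_{c\varepsilon}(q)$ or $\bot$. It may return $\bot$ only if $B\cap N_\varepsilon(q)=\emptyset$.

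The routine has *exponent* $\rho\in[0,1]$ and *overhead* $T_0\ge1$ if a call with $|A|,|B|\le N$ takes time $T_0N^{1+\rho}$. Cutting $A$ into blocks of size $|B|$ shows that a general call takes time

$$O\big(T_0(|A|+|B|)\,|B|^\rho\big). \tag{3.1}$$

A randomized routine can be repeated $O(\log n)$ times, with its answers checked, to make its error probability an arbitrarily small inverse polynomial. Our algorithms make polynomially many calls in the worst case. We therefore analyze them with an error-free routine.

### 3.3 Locality-sensitive hashing and matrix multiplication

A hash family is $(\varepsilon,c\varepsilon,p_1,p_2)$-*sensitive* if pairs within distance $\varepsilon$ collide with probability at least $p_1$, and pairs beyond distance $c\varepsilon$ collide with probability at most $p_2$. Its *gap* is $\gamma=p_1-p_2$. As in [18], a hash evaluation or distance evaluation takes time $O(d)$.

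For the Euclidean family of [9] with bucket width $4\varepsilon$, the collision probability at distance $x$ is $\mathbb E\max\{0,1-x|Z|/(4\varepsilon)\}$, where $Z$ is standard normal. For $c\le2$, its gap is at least

$$\tfrac{c-1}{4}\,\mathbb E\big[|Z|\,\mathbf 1_{|Z|\le2}\big]\ge\tfrac{c-1}{6}. \tag{3.2}$$

**Lemma 3.3 (Coppersmith [8]; see [2, Lemma 2.1]).** *Over any field, an $N\times N^{0.172}$ matrix can be multiplied by an $N^{0.172}\times N$ matrix with $O(N^2\log^2N)$ arithmetic operations.*

## 4 PROPOSED ALGORITHMS

Both algorithms find an approximate core point set and then merge its points into clusters. Sections 4.1 and 4.2 describe the first way of finding core points, and Section 4.3 describes the second. Section 4.4 gives the common merging step, and Section 4.5 contains the analysis.

### 4.1 A polynomial for counting

Fix integers $J,L\ge1$ and a rational $\theta\in[0,1]$. Put

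$$g=4^{-J},\qquad w_j=2^{-j},\qquad w=w_J=\sqrt g,\qquad k=16L/g^2.$$

The variables are bits $z_1,\dots,z_k$. For $0\le j\le J$, let $X_j$ be the mean of the first $4^jL$ bits. Let $X$ be the mean of all $k$ bits. We write $[\,\cdot\,]$ for the indicator of a statement.

**Exact coarse tests.** For rational $t$, let $G_0^t$ be the polynomial of degree at most $L$ in $X_0$ that equals $[X_0\ge t]$ on the $L+1$ possible values of $X_0$. For $j\ge1$, let $A_j^t$ be the polynomial of least degree that equals $[x\ge t]$ at all multiples $x$ of $1/(4^jL)$ in $[t-6w_j,t+6w_j]$. Define

$$G_j^t=G_{j-1}^{t+3w_j}+\big(G_{j-1}^{t-3w_j}-G_{j-1}^{t+3w_j}\big)\,A_j^t(X_j). \tag{4.1}$$

**A bounded fine test.** Let $a=w/16$ and $\ell=L/a$, and let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define

$$K(y)=\mathsf T_\ell(1+a^2-y^2)^2,\qquad F(y)=\frac{\int_{-1}^yK(v)\,dv}{\int_{-1}^1K(v)\,dv}.$$

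The counting polynomial is

$$P=G_J^{\theta+2w}+\big(G_J^{\theta-2w}-G_J^{\theta+2w}\big)\,F\!\left(\frac{X-\theta}{4w}\right). \tag{4.2}$$

The coarse tests have degree $O(L/w)$. They switch $F$ off outside an interval of length $O(w)$. Within that interval, $F$ resolves a gap of $g$ with degree $O(Lw/g)$. The choice $w=\sqrt g$ balances these degrees.

### 4.2 Core point identification by counting

Suppose we have a hash family with constant gap $\gamma$. Choose $g=4^{-J}$ with $\gamma/8\le g<\gamma/2$, and choose a rational $\theta$ with

$$\frac{1+p_2}{2}\le\theta-\frac g2,\qquad \theta+\frac g2\le\frac{1+p_1}{2}. \tag{4.3}$$

Set

$$\sigma=\frac{\sqrt g}{1350\ln(1/g)},\qquad L=\lfloor\sigma\ln n\rfloor,\qquad s=\lceil n^\sigma\rceil.$$

Inputs below a constant size depending on $\gamma$ are solved by brute force.

**Algorithm 1: groupCounts$(A,B)$**

1. Split $B$ into at most $\lceil n/s\rceil$ groups of size at most $s$.
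2. Draw $k$ independent hash functions. For each function, assign independent random signs to its values. Let $x_i(p)\in\{-1,1\}$ be the sign that $p$ receives from function $i$, and put $z_i(q,p)=(1+x_i(q)x_i(p))/2$.
3. For every $q\in A$ and every group $U$, compute $\sum_{p\in U}P(z(q,p))$ and round it to the nearest integer.
4. Repeat steps 2 and 3 an odd number $\Theta(\log n)$ of times. Return the median $\nu(q,U)$ for each $q$ and $U$.

To find core points, run groupCounts$(S,S)$ and take $CP=\{q:\sum_U\nu(q,U)\ge m\}$.

### 4.3 Core point identification by near neighbor search

Let $M$ be the power of two with $M\le m<2M$. We may assume $M\le n$. Put $b=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $H\ge0$ be the largest integer with $b^{2H}\le M$. For $0\le j\le H$, define

$$u_j=M/b^j,\qquad m_j=u_j\lfloor m/u_j\rfloor.$$

Thus $m_j$ keeps only the leading bits of $m$, and $m_j\le m<m_j+u_j$. Let $f(x)=1-(1-1/M)^x$. For integer $x$, this is the probability that a sample of rate $1/M$ meets a given set of $x$ points.

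**Algorithm 2: classifyBySearch$(S,m)$**

*Filtering.* Set $Q_0=S$. For $j=1,\dots,H$:

1. Draw $\Theta(b^{2j}\log n)$ independent samples $B$, each containing every point of $S$ independently with probability $1/M$. Call $\mathrm{NN}(Q_{j-1},B)$ for each sample.
2. For $q\in Q_{j-1}$, let $\pi_j(q)$ be the fraction of these calls that return a point for $q$.
3. Accept $q$ if $\pi_j(q)\ge f(m_j+2u_j)$. Reject $q$ if $\pi_j(q)<f(m_j-u_j)$. Put all other points of $Q_{j-1}$ into $Q_j$.

*Resolution.* Split $S$ into $M$ blocks of size at most $\lceil n/M\rceil$. Give each $q\in Q_H$ a list of all blocks. Repeat:

4. For each block $B$, call $\mathrm{NN}(A,B)$, where $A$ consists of the undecided points whose lists contain $B$. Delete $B$ from the list of every point that receives $\bot$.
5. Accept every undecided point whose list still has at least $m$ blocks.
6. If all blocks are singletons, reject the undecided points and stop. Otherwise halve every nonsingleton block and replace it by its halves in all lists.

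The output $CP$ is the set of accepted points.

### 4.4 Merging core points

**Algorithm 3: merge$(CP)$**

Start with each point of $CP$ as an active part. While active parts remain:

1. Number the active parts in binary. For each bit position, let $A$ and $B$ be the unions of the parts with bit 0 and bit 1. Call $\mathrm{NN}(A,B)$ and $\mathrm{NN}(B,A)$.
2. Retire every part that contains neither endpoint of any returned pair. Merge the other parts along all returned pairs.

Return the retired parts.

### 4.5 Analysis of the algorithms

#### 4.5.1 Merging

**Lemma 4.1.** *Algorithm 3 returns a partition satisfying conditions 1 and 2 of Definition 3.2. It uses $O(\log^2n)$ calls to NN and $\tilde O(n)$ further time.*

*Proof.* Every returned pair is within distance $c\varepsilon$, which gives condition 2.

Suppose two points within distance $\varepsilon$ lie in different active parts. Some bit separates the parts, so both points receive an answer and neither part is retired. The two points therefore stay active until they share a part. This gives condition 1.

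Every part that is not retired is merged with another. The number of active parts thus at least halves in each round. ∎

#### 4.5.2 Every value of minPts

**Lemma 4.2.** *The polynomial $P$ has degree at most $D=90L/\sqrt g$. Let $\xi=64e^{-2L}/\sqrt g$, and let $z_1,\dots,z_k$ be independent bits with a common mean $\mu$. With probability at least $1-\xi$, all of the following hold:*

- $0\le P(z)\le1$;
- *if $\mu\ge\theta+g/2$, then $P(z)\ge1-\xi$;*
- *if $\mu\le\theta-g/2$, then $P(z)\le\xi$.*

*Proof.* **Degree.** The degree of $A_j^t$ is at most $12w_j4^jL=12\cdot2^jL$. By (4.1),

$$\deg G_J^t\le L+\sum_{j=1}^J12\cdot2^jL\le24\cdot2^JL.$$

Also $\deg F=4\ell+1=64\cdot2^JL+1$. Hence $\deg P\le90\cdot2^JL=D$.

**The good event.** Call $z$ good if $|X_j-\mu|\le w_j$ for all $0\le j\le J$ and $|X-\mu|\le g/4$. By Hoeffding's inequality, each of these $J+2$ conditions fails with probability at most $2e^{-2L}$. So $z$ is good with probability at least $1-\xi$. Fix a good $z$.

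**The coarse tests.** We show by induction that $G_j^t=[X_j\ge t]$ for all $t$. This holds for $j=0$ by definition. For $j\ge1$ we have $|X_j-X_{j-1}|\le3w_j$, and there are three cases.

- If $X_{j-1}\ge t+3w_j$, then (4.1) equals 1, and $X_j\ge t$.
- If $X_{j-1}<t-3w_j$, then (4.1) equals 0, and $X_j<t$.
- Otherwise (4.1) equals $A_j^t(X_j)$. This is $[X_j\ge t]$ because $|X_j-t|\le6w_j$.

**The fine test.** Since $K\ge0$, the function $F$ increases from 0 to 1 on $[-1,1]$. For $a\le|y|\le1$, the argument of $\mathsf T_\ell$ lies in $[0,1]$, so $K(y)\le1$. For $|y|\le a/2$, the argument is at least $1+3a^2/4\ge\cosh a$, so

$$K(y)\ge\cosh^2(\ell a)\ge e^{2L}/4.$$

The denominator of $F$ is therefore at least $ae^{2L}/4$. Both $F(-a)$ and $1-F(a)$ are at most $4e^{-2L}/a=\xi$.

**The combination.** If $X_J\ge\theta+2w$, then $P=1$ and $\mu>\theta$. If $X_J<\theta-2w$, then $P=0$ and $\mu<\theta$. The claims hold in both cases.

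Otherwise $P=F(y)$ with $y=(X-\theta)/(4w)$. Here $|X-\theta|\le2w+w+g/4\le4w$, so $P\in[0,1]$. If $\mu\ge\theta+g/2$, then $y\ge g/(16w)=a$, and $P\ge1-\xi$. If $\mu\le\theta-g/2$, then $y\le-a$, and $P\le\xi$. ∎

**Lemma 4.3.** *Algorithm 1 takes time $\tilde O(dn+n^{2-\sigma})$. With high probability, all its outputs satisfy*

$$|N_\varepsilon(q)\cap U|\le\nu(q,U)\le|N_{c\varepsilon}(q)\cap U|. \tag{4.4}$$

*Proof.* **Correctness.** For a pair with collision probability $\pi$, the bits $z_i(q,p)$ are independent with mean $(1+\pi)/2$. By (4.3), this mean is at least $\theta+g/2$ if $p\in N_\varepsilon(q)$. It is at most $\theta-g/2$ if $p\notin N_{c\varepsilon}(q)$.

We have $s\xi=O(n^{-\sigma})\le1/10$ for large $n$. Fix $q$ and $U$. With probability at least $9/10$, the conclusions of Lemma 4.2 hold for every $p\in U$. Then

$$|N_\varepsilon(q)\cap U|-\tfrac1{10}\le\sum_{p\in U}P(z(q,p))\le|N_{c\varepsilon}(q)\cap U|+\tfrac1{10},$$

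and the rounded sum lies in the interval (4.4). The median lies in this interval whenever a majority of the repetitions do. A Chernoff bound and a union bound over $q$ and $U$ prove correctness.

**Running time.** Substitute $z_i=(1+x_i(q)x_i(p))/2$ and use $x_i^2=1$. This gives

$$P(z(q,p))=\sum_{I\subseteq\{1,\dots,k\},\ |I|\le D}\alpha_I\,\chi_I(q)\chi_I(p),\qquad \chi_I(p)=\prod_{i\in I}x_i(p).$$

Since $g\le1/4$, we have $D\le k$. The number $R$ of terms satisfies

$$R\le(ek/D)^D\le g^{-3D/2}=\exp\big(135L\ln(1/g)/\sqrt g\big)\le n^{0.1}.$$

As $J$ is constant, $P$ is built from a constant number of univariate polynomials. They have degree $O(\log n)$ and rational coefficients of polylogarithmic length. We can therefore compute all $\alpha_I$ in time $\tilde O(R^2)$. After clearing a common denominator, they are integers of polylogarithmic length.

The sums in step 3 are the entries of the product of the matrices

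$$\big(\alpha_I\chi_I(q)\big)_{q,I}\qquad\text{and}\qquad\Big(\sum_{p\in U}\chi_I(p)\Big)_{I,U}.$$

Both matrices can be formed in time $\tilde O(dn+nR)$. Put $N=\lceil n/s\rceil\ge n^{0.9}$, so that $R\le N^{0.172}$. Split the first matrix into at most $s$ blocks of $N$ rows. Apply Lemma 3.3 to each block, modulo a prime of polylogarithmic length that is large enough to recover the integer entries. This takes time $\tilde O(sN^2)=\tilde O(n^{2-\sigma})$. ∎

**Theorem 4.4.** *Suppose the space has an $(\varepsilon,c\varepsilon,p_1,p_2)$-sensitive family with constant gap $\gamma>0$. For every $S$ and every $m$, a $c$-approximate DBSCAN\* clustering can be computed with high probability in time*

$$\tilde O(d\,n^{2-\sigma}),\qquad \sigma=\Omega\big(\sqrt\gamma/\log(2/\gamma)\big).$$

*Proof.* Summing (4.4) over the groups gives

$$|N_\varepsilon(q)|\le\sum_U\nu(q,U)\le|N_{c\varepsilon}(q)|.$$

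Hence the set $CP$ of Section 4.2 satisfies Definition 3.1.

Algorithm 1 also implements $\mathrm{NN}(A,B)$. If all counts for $q$ are zero, then $\bot$ is a valid answer. Otherwise scan one group with a positive count. By (4.4), it contains a point within distance $c\varepsilon$. The scans take total time $O(dns)$. Lemma 4.1 completes the proof. ∎

Together with (3.2), this proves Theorem 1.1.

#### 4.5.3 Almost every value of minPts

**Lemma 4.5.** *For every $m$, Algorithm 2 returns a $c$-approximate core point set with high probability.*

*Proof.* A call returns a point for $q$ if the sample meets $N_\varepsilon(q)$, and only if it meets $N_{c\varepsilon}(q)$. Apply Hoeffding's inequality to these two events, neither of which depends on the routine. With high probability, for all $j$ and all $q\in Q_{j-1}$,

$$f(|N_\varepsilon(q)|)-\delta_j\le\pi_j(q)\le f(|N_{c\varepsilon}(q)|)+\delta_j,\qquad \delta_j=\frac{u_j}{64M}=\frac1{64b^j}.$$

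If there is a filtering stage, then $M\ge2$. In that case $f$ is increasing, and on $[0,3M]$ we have

$$f'(x)\ge\frac1M\Big(1-\frac1M\Big)^{3M}\ge\frac1{64M}.$$

If stage $j$ accepts $q$, then $f(|N_{c\varepsilon}(q)|)\ge f(m_j+2u_j)-\delta_j\ge f(m_j+u_j)$. Thus $|N_{c\varepsilon}(q)|>m$.

If stage $j$ rejects $q$, then $f(|N_\varepsilon(q)|)<f(m_j-u_j)+\delta_j\le f(m_j)$. Thus $|N_\varepsilon(q)|<m$.

During resolution, the blocks in the list of $q$ are disjoint and cover $N_\varepsilon(q)$. After step 4, each of them meets $N_{c\varepsilon}(q)$. An accepted point therefore has $|N_{c\varepsilon}(q)|\ge m$. For a rejected point, fewer than $m$ singletons cover $N_\varepsilon(q)$. ∎

**Theorem 4.6.** *Suppose NN has exponent $\rho$ and overhead $T_0$. For every $m$, Algorithms 2 and 3 compute a $c$-approximate DBSCAN\* clustering with high probability.*

*Fix any dataset and any power of two $M\le n$, and let $t(m)$ be the expected time of Algorithm 2. Then*

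$$\frac1M\sum_{m=M}^{2M-1}t(m)\le T_0\,n^{1+\rho+o(1)}M^{1/2-\rho}. \tag{4.5}$$

*Algorithm 3 takes time $\tilde O(T_0n^{1+\rho})$. The average total time is therefore at most $T_0\,n^{1+\max\{\rho,1/2\}+o(1)}$.*

*Proof.* Correctness and the merging time follow from Lemmas 4.1 and 4.5. To prove (4.5), draw $m$ uniformly from $\{M,\dots,2M-1\}$.

**Undecided points.** Fix $j\ge1$. Condition on $m_{j-1}$ and on all random choices of the algorithm and of NN. Until step 3 of stage $j$, the algorithm uses $m$ only through $m_0,\dots,m_{j-1}$, and these are determined by $m_{j-1}$. So $Q_{j-1}$ and all values $\pi_j(q)$ are now fixed.

The number $m_j$ is still uniform on $b$ consecutive multiples of $u_j$. A point $q$ stays undecided only if

$$f(m_j-u_j)\le\pi_j(q)<f(m_j+2u_j).$$

Since $f$ is increasing, at most three choices of $m_j$ satisfy this condition. It follows that

$$\mathbb E|Q_j|\le n(3/b)^j\le n^{1+o(1)}b^{-j}, \tag{4.6}$$

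where the last step uses $H\le\sqrt{\log_2n}$.

**Filtering time.** Each sample $B$ in stage $j$ is independent of $Q_{j-1}$. It can be drawn in time $\tilde O(1+|B|)$ by skipping geometrically distributed numbers of points. Since $n/M\ge1$, we have $\mathbb E|B|^\rho\le(n/M)^\rho$ and $\mathbb E|B|^{1+\rho}=O((n/M)^{1+\rho})$. By (3.1) and (4.6), stage $j$ takes expected time

$$\tilde O\Big(T_0\,b^{2j}\big(n^{1+o(1)}b^{1-j}+n/M\big)(n/M)^\rho\Big)\le T_0\,n^{1+o(1)}\sqrt M\,(n/M)^\rho.$$

Here we used $b=n^{o(1)}$ and $b^j\le\sqrt M$.

**Resolution time.** The choice of $H$ gives $b^H>\sqrt M/b$. Hence $\mathbb E|Q_H|\le n^{1+o(1)}/\sqrt M$.

There are $O(\log n)$ rounds. In each round, every list has fewer than $2m<4M$ blocks, and the block sizes sum to $n$. By (3.1), a round takes time

$$O\big(T_0(M|Q_H|+n)(n/M)^\rho\big).$$

Its expectation is again at most $T_0\,n^{1+o(1)}\sqrt M\,(n/M)^\rho$. Summing over all stages and rounds gives (4.5). ∎

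**Corollary 4.7.** *Fix a dataset in Euclidean space and a power of two $M\le n$.*

1. *For every $c>1$, the expected clustering time averaged over $m\in[M,2M)$ is at most $d\,n^{1+\max\{1/2,\,1/(2c^2-1)\}+o(1)}$.*
2. *For $1<c\le\sqrt2$, the expected time is at most $d\,n^{1+1/c^2+o(1)}$ for all but at most $M^{3/2-1/c^2}/\log n$ values of $m$ in this range.*

*Proof.* Andoni and Razenshteyn [4] solve $c$-approximate near neighbor search on $N$ points with preprocessing time $dN^{1+\rho+o(1)}$ and query time $dN^{\rho+o(1)}$, where $\rho=1/(2c^2-1)$. This implements NN with $T_0=dn^{o(1)}$ and gives part 1.

The same routine also has exponent $1/c^2$, which is larger. Apply Markov's inequality to (4.5) with $\rho=1/c^2$, at $M^{\rho-1/2}\log n$ times the right-hand side. This gives part 2. ∎

Theorem 4.6 also applies to offline routines. For polynomially bounded integer coordinates and $c=1+\eta\le2$, the routine of [2, Theorem 1.5] has exponent $1-\Omega(\eta^{1/3}/\log(2/\eta))$. Clustering inherits this saving on average over *minPts*.

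#### 4.5.4 The cluster hierarchy

For fixed $m$, the HDBSCAN\* hierarchy consists of the DBSCAN\* clusterings at all radii [7].

**Corollary 4.8.** *In Euclidean space, run either algorithm at the radii $\varepsilon_i=c^i\varepsilon_0$ for $0\le i\le h$, where $h\le n^{O(1)}$. With high probability the outputs are nested. For every $\varepsilon\in[\varepsilon_0,\varepsilon_h]$, one output is sandwiched between the exact clusterings at $\varepsilon$ and $c^2\varepsilon$. The time bound of Theorem 4.4, or the average bound of Theorem 4.6, grows by a factor $h+1$.*

*Proof.* Each part at level $i$ lies in an exact cluster at radius $\varepsilon_{i+1}$, and that cluster lies in a part at level $i+1$. For the second claim, take the smallest $\varepsilon_i\ge\varepsilon$. The running times add. ∎

## 5 LIMITS OF BLACK-BOX REDUCTIONS

Theorem 4.6 uses no geometry. We show that for $c<2$, improving it requires information beyond distances and NN answers.

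Consider a randomized algorithm that accesses the input only through distance evaluations and calls to NN. Charge it one unit per distance evaluation and only $|A|$ units per call $\mathrm{NN}(A,B)$. Suppose that for every $n$-point metric, every $m$ and every valid NN routine, it finds a $c$-approximate core point set with probability at least $1-1/n$.

**Theorem 5.1.** *Let $1<c<2$, let $M$ be a large power of two, and let $n=8M$.*

1. *On some input with $m=M$, the expected charge is $\Omega(n^2)$.*
2. *On some input, the expected charge averaged over $m\in[M,2M)$ is $\Omega(n^{3/2})$.*

*Proof.* Take a random bipartite graph with $h=4M$ vertices on each side. Left vertex $i$ is joined to each right vertex independently with probability $\beta_i\in[1/4,1/2]$. Adjacent vertices have distance 1, and all other distinct vertices have distance 2. This is a metric. Put $\varepsilon=1$. Since $c<2$, a vertex must be accepted exactly when its degree is at least $m-1$.

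**Exposing the graph.** We expose pairs only when they are needed. For a point $q$ and a set $B$, the routine returns $q$ if $q\in B$. Otherwise it scans the vertices of $B$ on the opposite side in a fixed order and stops at the first neighbor.

Each charged unit exposes at most one new edge. Each newly exposed pair is an edge with conditional probability at least $1/4$. The expected number of exposed pairs is therefore at most four times the expected charge.

**Critical vertices.** Call left vertex $i$ critical if $|\beta_ih-m|\le\sqrt h$. List its $h$ edge indicators in order of exposure, with the unexposed ones last. They are independent bits of mean $\beta_i$. By Kolmogorov's inequality, with probability at least $3/4$ every partial sum is within $\sqrt h$ of its mean.

Let $\tau$ be the number of these indicators exposed when the algorithm stops. Suppose $\tau\le h/2$ and their sum is within $\sqrt h$ of $\beta_i\tau$. Given the whole execution, the number of unexposed edges at $i$ is binomial with variance at least $3h/32$. The value it must reach for acceptance is within $2\sqrt h+1$ of its mean. By the Berry–Esseen theorem, both outcomes have probability at least an absolute constant $\kappa>0$ for large $h$.

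The error probability is thus at least $\kappa(\Pr[\tau\le h/2]-1/4)$. Since it is at most $1/n$, we get $\Pr[\tau>h/2]\ge1/2$ for large $n$. Each critical vertex therefore accounts for at least $h/4$ exposed pairs in expectation.

**The two bounds.** For part 1, set every $\beta_i=1/4$ and $m=M$. All $h$ left vertices are critical.

For part 2, set $\beta_i=1/4+i/(4h)$ for $0\le i<h$. Then $\beta_ih=M+i/4$, so every $m\in[M,2M)$ has at least $\sqrt h$ critical vertices.

In each case, averaging over the random graph gives a fixed input with the stated charge. ∎

## 6 CONCLUSION

An exact density threshold does not force approximate DBSCAN to list neighborhoods. Any LSH family with a constant gap gives subquadratic time for every *minPts*. For Euclidean factors close enough to 1, this time is below the LSH bound for constant *minPts*. For almost every *minPts*, clustering costs no more than batch near neighbor search, up to an additive $n^{3/2}$ and subpolynomial factors.

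Two questions are left unanswered here. The first is whether the exponent $1+1/c^2$ can be reached for every $c>1$ and every *minPts*. By Theorem 5.1, an algorithm for $c<2$ would have to use more than near neighbor search. The second is whether the square root in Theorem 1.1 can be replaced by the cube root that [2] achieves for search.
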